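# The Price of the Exponent in Geometric Min-Size $k$-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-size $k$-clustering, $n$ points of $\mathbb R^d$ must be covered by at most $k$ balls centered at input points, and a ball of radius $r$ costs $r^\alpha$ plus a fixed cost for its center. Bilò, Caragiannis, Kaklamanis, and Kanellopoulos stated a $(1+\epsilon)$-approximation algorithm with running time $n^{(\alpha/\epsilon)^{O(d)}}$. We show that, under the Exponential Time Hypothesis (ETH), a scheme that respects the bound $k$ must depend doubly exponentially on $\alpha$, already in the plane. For every fixed $d\ge3$ and all sufficiently large integers $\alpha$, we prove under ETH that the best exponent of $n$ is $(2^\alpha/\epsilon)^{d-1}$, up to factors polynomial in $\alpha$ and $\log(1/\epsilon)$. This holds both for fixed $\epsilon$ and growing $\alpha$, and for fixed $\alpha$ and vanishing $\epsilon$. The lower bound uses no fixed costs, and the matching deterministic algorithm allows arbitrary ones. In the plane, for fixed $\epsilon$, we place the base of the inner exponential between $1.93$ and $2$ under ETH.

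## 1 Introduction

Many clustering objectives charge each cluster a power of its radius. The first power gives the sum of radii, the second measures area, and higher powers model the energy spent by wireless transmitters. As the power grows, the largest cluster dominates and the objective approaches that of $k$-center. In fixed dimension the sum of radii is tractable, whereas $k$-center is hard to approximate. This paper determines how quickly one regime turns into the other.

An instance $(X,F,d,\alpha)$ of *min-size $k$-clustering* [5] consists of a set $X$ of $n$ rational points of $\mathbb R^d$, a fixed cost $F_c\ge0$ for each $c\in X$, and an exponent $\alpha\ge1$. We identify a cluster with a ball $(c,r)$, where $c\in X$ and $r\ge0$. Its cost is $F_c+r^\alpha$. A *cover* is a set of balls whose union contains $X$, and $w(\cdot)$ denotes total cost. The goal is a cheapest cover with at most $k$ balls, and OPT denotes its cost. Of two concentric balls the smaller is redundant, so we may assume that a cover has distinct centers.

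For $\alpha=1$ and no fixed costs, Charikar and Panigrahy [8] gave a constant-factor approximation in general metrics. Grandoni, Gupta, and Yadav [18] recently obtained a polynomial-time approximation scheme there. Gibson et al. [17] solved the Euclidean case in fixed dimension, provided that costs can be compared. For $\alpha>1$, planar versions are NP-hard [1,5], and there are approximation schemes with running time exponential in $k$ [3]. For arbitrary $k$, Bilò et al. [5] state a scheme with running time $n^{O(\alpha^4/\epsilon^6)}$ in the plane and $n^{(\alpha/\epsilon)^{O(d)}}$ in $\mathbb R^d$.

Bandyapadhyay and Varadarajan [2] noted that the scheme of [5] may use $(1+\epsilon)k$ balls. Indeed, a cluster that serves several squares of its subdivision may be replaced by a different cluster in each square, and Lemma 2 of [5] accounts for the cost of these copies but not for their number. The same paper [2] proves hardness of approximation for a covering variant in general metrics when $\alpha\ge\log n$. In the plane, $k$-center is hard to approximate within a constant [15]. With centers at input points, Mentzer's bound for this constant is $\beta=\sqrt{2+\sqrt3}\approx1.93$ (see [9]). Comparing the $\ell_\alpha$ and $\ell_\infty$ norms of the radii transfers this hardness to $\alpha=\Theta(\log k)$, which already argues against an exponent polynomial in $\alpha$. That comparison, however, only concerns instances with fewer than $2^\alpha$ clusters. To our knowledge, the correct dependence on $\alpha$ was not known.

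We show that the running time is governed by the single quantity
$$\Lambda=2^\alpha/\epsilon .$$
For $d\ge3$ and sufficiently large integers $\alpha$, ETH excludes time $n^{\Lambda^{d-1}/\mathrm{polylog}\,\Lambda}$ for a suitable polylogarithm, and Gap-ETH excludes time $2^{o(\Lambda^{d-1})}n^{O(1)}$ (Theorem 1). Conversely, for all $\alpha\ge d\ge2$ we give a scheme that uses at most $k$ balls and runs in time $n^{O(\alpha^d\Lambda^{d-1})}$ (Theorem 3). In the plane we prove the lower bounds for every constant approximation ratio, with $\beta^\alpha$ in place of $\Lambda$ (Theorem 2). In particular, no algorithm that takes $\alpha$ as input and uses at most $k$ clusters achieves Theorems 5 and 6 of [5], unless NP has quasi-polynomial algorithms. The doubly exponential dependence comes from the exact bound on $k$: it disappears if a constant fraction of extra clusters is allowed (Theorem 4).

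The lower bound reaches base 2 without a factor-2 hardness result for Euclidean $k$-center. Straight wires have a gap of 2 between the intended and the cheating radius, while bends and junctions do not. We enlarge the bends and junctions, and we route the wires so that there are too few of them to affect the cost. Laying out a gap instance in a grid follows [22] and later work [6,11,20] based on the cube wiring of [4].

The algorithm uses shifted subdivisions [5,7,14]. From Cohen-Addad, Feldmann, and Saulpic [10] it takes the idea of opening the badly cut centers of a reference solution and paying for them by closing a few optimal ones. The new step is a merging lemma, which saves clusters while essentially only doubling radii. It lets us halve the number of surplus clusters in each round.

Section 2 contains the lower bounds. Section 3 describes the algorithm, and Section 4 proves the structural facts behind it. Section 5 treats extra clusters and lists open questions. Throughout, $d$ is fixed, and hidden constants do not depend on $\alpha$ or $\epsilon$. Running times omit a factor polynomial in the length of the input.

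## 2 Complexity Results

Both theorems of this section concern instances with $F\equiv0$.

**Theorem 1.** *For every $d\ge3$ there are constants $\alpha_0,\gamma,\lambda>0$ with the following property. Consider an algorithm that computes $(1+\epsilon)$-approximate solutions of instances $(X,0,d,\alpha)$, either for one fixed $\epsilon\in(0,1]$ and all integers $\alpha\ge\alpha_0$, or for one fixed integer $\alpha\ge\alpha_0$ and all $\epsilon\in(0,1]$. Under Gap-ETH it cannot run in time $2^{\gamma\Lambda^{d-1}}n^{O(1)}$. Under ETH it cannot run in time $n^{O(\Lambda^{d-1}/\log^\lambda\Lambda)}$.*

**Theorem 2.** *There is a constant $\lambda$ with the following property. Fix $\rho\ge1$, and consider an algorithm that computes $\rho$-approximate solutions of instances $(X,0,2,\alpha)$ for all integers $\alpha\ge2$. Under Gap-ETH it cannot run in time $2^{o(\beta^\alpha)}n^{O(1)}$. Under ETH it cannot run in time $n^{O(\beta^\alpha/\alpha^\lambda)}$. If it runs in time $n^{\alpha^{O(1)}}$, then every problem in NP has a quasi-polynomial algorithm.*

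We reduce from the following problem. The input is a formula with $m$ clauses of at most three literals, in which each variable occurs a bounded number of times. It is promised to be either satisfiable or *far*, meaning that every assignment falsifies at least $\delta m$ clauses. For a suitable constant $\delta>0$, distinguishing the two cases

- is NP-hard;
- is impossible in time $2^{O(m/\log^{\lambda_0}m)}$ under ETH, for some constant $\lambda_0$;
- is impossible in time $2^{\gamma_0m}$ under Gap-ETH [13,21], for some constant $\gamma_0>0$.

The first two facts follow from the PCP theorem with quasi-linear size [12] and the sparsification lemma [19]. In all three, occurrences are bounded by the linear-size reduction of [23].

An *edge dominating set* of a graph $H$ is a set of edges that contains an endpoint of every edge. Let $\mathrm{eds}(H)$ be its minimum size, which is the domination number of the line graph of $H$. Computing it is NP-hard for planar graphs of maximum degree three [24]. We need a version with an additive gap.

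To *expand* a non-isolated vertex $v$, replace it by a path $v_1xyv_2$ and distribute the edges of $v$ between $v_1$ and $v_2$. Subdividing an edge three times is a special case.

**Lemma 1.** *An expansion increases $\mathrm{eds}$ by exactly one. Moreover, from a formula one can construct in polynomial time a graph $H$ of maximum degree three and an integer $h$ such that $\mathrm{eds}(H)\le h$ if the formula is satisfiable, and $\mathrm{eds}(H)\ge h+\delta m$ if it is far. Either of the following can be required:*

*(a) $H$ has $O(m)$ vertices and $h=O(m)$;*

*(b) a subdivision of $H$ is given as a subgraph of the hexagonal lattice with $O(m^2)$ edges.*

*Proof.* Take an edge dominating set before the expansion. If none of its edges contains $v$, add $xy$. Otherwise, one of its edges is attached to, say, $v_1$, and we add $yv_2$.

Conversely, a solution after the expansion contains an edge of the new path, since it dominates $xy$. If it contains two or more, replace them by one edge at $v$. If it contains only $xy$, delete that edge. If it contains only $yv_2$, then $v_1x$ is dominated by an old edge at $v_1$. After contraction this old edge dominates all edges at $v$, so $yv_2$ can be deleted. The case of $v_1x$ is symmetric. This proves the first assertion.

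Let $G$ have a vertex for each occurrence of a literal. Join two occurrences if they are complementary or lie in the same clause. Then $G$ has bounded degree, and its independence number is the largest number of simultaneously satisfiable clauses. Hence its vertex cover number $\mathrm{vc}(G)$ is $|V(G)|-m$ in the satisfiable case, and at least $\delta m$ larger in the far case. Discard isolated vertices.

Form $G'$ by replacing each edge $uv$ by a path $u\,a\,z\,b\,v$ with a pendant edge $zz'$. We claim that $\mathrm{eds}(G')=\mathrm{vc}(G)+|E(G)|$. Given a vertex cover, choose one edge at each of its vertices. For each edge $uv$, named so that $v$ is in the cover, also choose $az$. These edges dominate $G'$.

Conversely, an edge dominating set has an edge at each middle vertex $z$; mark one. The marked edge fails to dominate $ua$ or $bv$, say $bv$. So some unmarked edge of the set contains $b$ or $v$. Map each unmarked edge to a nearest vertex of $G$. The image is a vertex cover, which proves the claim. Finally, $O(m)$ expansions reduce the maximum degree of $G'$ to three. This gives (a).

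For (b), first draw $G$ in an $O(m)\times O(m)$ grid. Vertices are boxes of constant size along one row, and each edge uses a private row and two private columns. Garey, Johnson, and Stockmeyer [16] give a fixed plane graph whose substitution for a crossing increases the vertex cover number by exactly 13. Substitute it for every crossing. Then proceed as above, splitting the edges at a vertex into two consecutive groups in each expansion.

Every change replaces a constant-size part of the drawing by one of finitely many plane graphs. After refining the grid by a constant factor, we thus have a subdivision of $H$ in an $O(m)\times O(m)$ grid. This grid is a minor of a portion of the hexagonal lattice with $O(m^2)$ edges, obtained by contracting the edges of one direction. A minor model of a graph of maximum degree three contains a subdivision of it: in each branch set, keep a minimal tree joining the at most three attachments. □

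The next lemma is a variant of cube wiring [4] in which bends are counted. Call a vertex of a lattice subgraph *straight* if it has degree two and its edges are collinear.

**Lemma 2.** *Let $d\ge3$, and let $H$ have $m$ vertices and maximum degree three. In polynomial time one can find a subdivision of $H$ in the lattice $\mathbb Z^d$ that has $O(m^{d/(d-1)})$ edges and only $O(m)$ vertices that are not straight.*

*Proof.* Let $N=\lceil m^{1/(d-1)}\rceil$ and $[N]=\{1,\dots,N\}$. Put the vertices at distinct points of $[N]^{d-1}\times\{0\}$. Partition the edges into five matchings. Each matching defines a permutation of $[N]^{d-1}$ that swaps the ends of its edges.

Every permutation of $[N]^{d-1}$ is a product of $2d-3$ permutations, each of which changes only one coordinate. We recall the standard argument. For a permutation of $[N]\times Y$, form the bipartite multigraph with an edge from $y$ to $y'$ for each move $(i,y)\mapsto(i',y')$. It is $N$-regular, so it has a proper edge coloring with colors $[N]$. First set the first coordinate of each point to its color. Then permute each layer $\{i\}\times Y$ by induction. Finally correct the first coordinate.

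When a factor that changes coordinate $i$ moves $x$ to $x'\ne x$, use the three segments through
$$(x,0),\quad(x,x_i),\quad(x',x_i),\quad(x',0).$$
Within one factor, each axis-parallel line contains at most two of these segments. Follow one end of each edge of $H$ through the factors. This yields a subdivision $H'$ with $O(m)$ nodes, placed at lattice points that need not be distinct. Its edges, called *links*, are axis-parallel segments of length between $1$ and $N$, and each line contains $O(1)$ of them. We can therefore color the links with $0,\dots,C-1$, where $C=O(1)$, so that links of equal color lie on distinct parallel lines.

Write $\mathbf 1=(1,\dots,1)$, and call $Cz+\{0,\dots,C-1\}^d$ the *block* of $z$. Redraw a link of color $q$ from $z$ to $z'$ as the segment from $Cz+q\mathbf 1$ to $Cz'+q\mathbf 1$. For a node at $z$ whose links have colors $q_1,q_2,\dots$, join $Cz+q_1\mathbf 1$ to each $Cz+q_j\mathbf 1$ inside the block, changing one coordinate after another. Call the union of these paths the *connector* of the node.

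At every point of a redrawn link, at least $d-1$ coordinates are congruent modulo $C$ to its color. At every point of a connector, at least $d-1$ coordinates are congruent to colors of the links at its node. Since $2(d-1)>d$, two objects that meet have a color in common. This has three consequences.

- Distinct links are disjoint.
- If a link meets the connector of a node at $z$, its original line passes through $z$. It is then that node's own link of the common color.
- Two connectors that meet lie in one block and share a link. The ends of a link lie in different blocks, so the connectors coincide.

Cut each link at the lattice edge by which it leaves its first block, and attach each part to the connector at its end. The resulting sets are connected and disjoint, so they form a minor model of $H'$. As in Lemma 1, the model contains a subdivision of $H'$. It has $O(mN)$ edges. Apart from vertices of $H$, all its vertices outside the $O(m)$ blocks of nodes are straight. □

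**Lemma 3.** *For $d\ge3$ there are constants $\alpha_0,\kappa,C>0$ with the following property. From a formula one can construct in polynomial time a set $X\subset\mathbb R^d$ and an integer $k$, with $n,k=O(m^{d/(d-1)})$. Let $\alpha\ge\alpha_0$, $0<\epsilon\le1$, $m\le\kappa\Lambda^{d-1}$, and $W=k+Cm(3/2)^\alpha$. If the formula is satisfiable, then $\mathrm{OPT}\le W$. If it is far, then every cover with at most $k+\delta m/2$ balls costs more than $(1+2\epsilon)W$.*

*Proof.* Apply Lemma 2 to the graph of Lemma 1(a), and scale the drawing by 20. A *corner* is a vertex of $H$ or a vertex that is not straight. The corners cut the drawing into $O(m)$ segments. On a segment of length $T$, place points at distances
$$\tfrac12,\ 2,\ 3,\ \dots,\ T-2,\ T-\tfrac12$$
from one end. Replacing three consecutive unit gaps by two gaps of length $3/2$ removes one point. Do this at most twice on each edge of $H$, so that the number of points on the edge is $1$ modulo $3$. This defines $X$.

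Two points are *adjacent* if they are consecutive on a segment, or if both are at distance $1/2$ from the same corner. The adjacency graph is the line graph of a subdivision of $H$ obtained by expansions. Put $k=h+(n-|E(H)|)/3$. By Lemma 1, the domination number of the adjacency graph is at most $k$ in the satisfiable case, and at least $k+\delta m$ in the far case. Also, $n\ge3k-O(m)$.

Adjacent points are at distance between $1/\sqrt2$ and $3/2$. Non-adjacent points are at distance at least 2. This is clear on a single segment and on disjoint segments. Two segments with a common corner form an angle of at least $90^\circ$, and one of the two points is at distance at least 2 from that corner.

Call a point *ordinary* if it has exactly two neighbors, both at distance 1. All but $O(m)$ points are ordinary, and every point has at most three neighbors. A dominating set of size at most $k$ therefore gives a cover of cost at most $W$, for a suitable $C$.

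Now let the formula be far, and take a cover with at most $k+\delta m/2$ balls. Call a ball *large* if its radius is at least 2, and let $b$ be the number of points in large balls. These points and the centers of the other balls form a dominating set. Hence $b\ge\delta m/2$. For $\alpha\ge d$, a large ball of radius $R$ contains at most $K(R/2)^d\le K(R/2)^\alpha$ points, where $K$ is a constant. So the large balls cost at least $2^\alpha b/K$.

Let $y$ be the number of balls with radius in $[1,2)$. A ball with an ordinary center contains one point if its radius is below 1, and three if its radius is in $[1,2)$. Counting points gives $n\le b+k+2y+O(m)$, so $y\ge k-b/2-O(m)$. For large $\alpha_0$, the cover thus costs at least
$$k-O(m)+b\left(\frac{2^\alpha}{K}-\frac12\right)\ \ge\ k+\frac{\delta}{4K}\,m2^\alpha .$$
On the other hand,
$$(1+2\epsilon)W\le k+2\epsilon k+3Cm(3/2)^\alpha .$$
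The bound on $m$ gives $\epsilon k=O(\kappa^{1/(d-1)}m2^\alpha)$. If $\kappa$ is small and $\alpha_0$ is large, each of the last two terms is less than $\delta m2^\alpha/(8K)$. □

*Proof of Theorem 1.* Take a formula with $m$ large. Choose the free parameter, either the integer $\alpha$ or a power of two $1/\epsilon$, as small as possible subject to $m\le\kappa\Lambda^{d-1}$. Then $\Lambda^{d-1}\le2^{d-1}m/\kappa$. By Lemma 3, the cost of a $(1+\epsilon)$-approximate solution reveals whether the formula is satisfiable or far. Since $n$ is polynomial in $m$, the two running times become $2^{\gamma2^{d-1}m/\kappa}m^{O(1)}$ and $2^{O(m/\log^{\lambda-1}m)}$. They are excluded for small $\gamma$ and for $\lambda=\lambda_0+1$. □

*Proof of Theorem 2.* Use Lemma 1(b), with lattice edges of length $102+2/\sqrt3$. On each lattice edge of the subdivision, place points at distances $1/\sqrt3$ and $1+1/\sqrt3$ from both ends. Divide the remaining stretch of length 100 by further points into 100, 101, or 102 equal gaps. Choose these numbers so that the number of points on each edge of $H$ is $1$ modulo $3$. Two points are adjacent if they are consecutive on a lattice edge, or if both are at distance $1/\sqrt3$ from the same lattice vertex. Define $k$ as in Lemma 3. Then $n=O(m^2)$, $k=O(m^2)$, and the domination number is at most $k$ or at least $k+\delta m$.

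Adjacent points are at distance at most 1. Non-adjacent points on one lattice edge are at distance at least $200/102>\beta$, and disjoint lattice edges are far apart. Non-adjacent points on incident lattice edges lie at distances $s\ge1/\sqrt3$ and $t\ge1+1/\sqrt3$ from the common vertex. Their squared distance is
$$s^2+st+t^2\ge2+\sqrt3=\beta^2 .$$

Move every point by at most $1/(4\alpha)$ to a rational position. In the satisfiable case, $\mathrm{OPT}\le k(1+\frac1{2\alpha})^\alpha=O(m^2)$. In the far case, at least $\delta m$ points lie in balls of radius at least $\beta'=\beta-\frac1{2\alpha}$, as in Lemma 3. Such a ball of radius $R$ contains $O((R/\beta')^2)=O((R/\beta')^\alpha)$ points. Since $\beta'^\alpha\ge\beta^\alpha/2$, we get $\mathrm{OPT}=\Omega(m\beta^\alpha)$.

A $\rho$-approximation therefore distinguishes the two cases for some integer $\alpha$ with $\beta^\alpha=\Theta(\rho m)$. The three running times become $2^{o(m)}$, $2^{O(m/\log^{\lambda-1}m)}$, and $2^{\log^{O(1)}m}$. □

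## 3 The Algorithm

The algorithm maintains a cover $A$ that may have too many balls. In each round it uses $A$ to choose centers that are opened in advance, and then runs a dynamic program. Different subproblems can share these centers without increasing the number of clusters.

Assume $n\ge2$, and translate $X$ into $[0,\Delta)^d$, where $\Delta$ is a power of two. Let $\mathcal D$ be the set of the at most $n^2$ balls $(c,\mathrm{dist}(c,p))$ with $c,p\in X$. Fix an odd integer $L\ge5$. For a *shift* $j\in\{0,\dots,L-1\}$ and any $\ell\in\{2\Delta,\Delta,\Delta/2,\dots\}$, the *cells of side $\ell$* are the half-open cubes of the grid with spacing $\ell$ and origin $-(j\Delta/L)\mathbf 1$. One cell of side $2\Delta$, the *root*, contains $X$. The *children* of a cell are its subcells of half the side that meet $X$.

A *site* is a pair $(c,\sigma)$ with $c\in X$ and $\sigma\ge0$. For $\sigma>0$, let $\ell(\sigma)$ be the least integer power of two that is at least $L\sigma$. The site is *bad* if $\sigma>0$, $\ell(\sigma)\le\Delta$, and the ball of radius $2\sigma$ around $c$ meets more than one cell of side $\ell(\sigma)$. It then meets at most $2^d$ of them. All other sites are *good*.

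**Lemma 4.** *For a uniformly random shift, each site is bad with probability at most $5d/L$.*

*Proof.* Let $\ell=\ell(\sigma)\le\Delta$. Since $L$ is odd and $\Delta/\ell$ is a power of two, each multiple of $\ell/L$ is a grid coordinate for exactly one shift. On each axis the ball projects to an interval of length $4\sigma\le4\ell/L$, which contains at most five such multiples. □

We write $c_a$ and $r_a$ for the center and radius of a ball $a$. Let $A\subseteq\mathcal D$ be a cover with distinct centers. For $a\in A$, let $g_a$ be the distance from $c_a$ to the nearest other center of $A$, or the diameter of $X$ if $|A|=1$. The *site of $a$* is $(c_a,2\alpha g_a)$. Given a shift, the set of *prepaid* centers is
$$Z=\{c_a:\ a\in A\text{ and the site of }a\text{ is bad}\}.$$
A ball is *counted* if its center is not in $Z$.

A *split cover* is a partition of $X$ into *pieces*, each labeled with a ball that contains it. Its *cost* is the sum, over all pieces, of the cost of the label. Its *size* is $|Z|$ plus the number of pieces with a counted label. A piece *crosses* a cell if it has points both inside and outside the cell. The *width* of a split cover is the largest number of pieces that cross one cell.

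**Lemma 5.** *Fix a shift, a set $Z\subseteq X$, and positive integers $k'\le n$ and $\xi$. Suppose that there is a split cover of size at most $k'$, width at most $\xi$, and cost $W$. Then a cover $A'\subseteq\mathcal D$ with $|A'|\le k'$ and $w(A')\le W$ can be found in time $n^{O(\xi)}$.*

*Proof.* Subdivide from the root until each cell contains one point of $X$. For each cell $Q$, each $P\subseteq\mathcal D$ with $|P|\le\xi$, and each $i\le k'$, we store a list of balls and its cost $T(Q,P,i)$. The list has at most $i$ counted balls and, together with $P$, covers $X\cap Q$. The cost is infinite if no list is found.

At a leaf, the list is empty if $P$ covers the point. Otherwise it is the cheapest admissible ball containing the point. If $Q$ has children $Q_1,\dots,Q_t$, let
$$T(Q,P,i)=\min\Big(w(J)+\sum_{y=1}^tT(Q_y,P_y,i_y)\Big).$$
The minimum is over all $J\subseteq\mathcal D$ with $|J|\le2^d\xi$, all $P_y\subseteq P\cup J$ with $|P_y|\le\xi$, and all $i_y\ge0$ such that $\sum_yi_y$ plus the number of counted balls of $J$ is at most $i$. The table takes time $n^{O(\xi)}$ to fill. Return the list for $(\text{root},\emptyset,k'-|Z|)$, keeping only the largest ball at each center. This is a cover with at most $k'$ balls.

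To bound its cost, shrink the labels of the split cover so that they belong to $\mathcal D$. Let $P_Q$ be the set of labels of the pieces crossing $Q$. Let $i_Q$ be the number of pieces inside $Q$ with counted labels. We claim that $T(Q,P_Q,i_Q)$ is at most the cost of the pieces inside $Q$. This is clear at a leaf. At an inner cell, let $J$ consist of the labels of the pieces that lie inside $Q$ but not inside a child. Each such piece crosses a child, so $|J|\le2^d\xi$. Moreover $P_{Q_y}\subseteq P_Q\cup J$, and the claim follows by induction. At the root it proves the lemma. □

Let $L$ be the least odd integer above $K\Lambda$, for a large constant $K$. In Section 4 we prove (Lemma 8) that, if $\alpha\ge d$, then for every $A$ some shift admits a split cover with
$$\text{width}=O(\alpha^dL^{d-1}),\qquad\text{size}\le k+\tfrac12(|A|-k)_+,\qquad\text{cost}\le\left(1+\tfrac\epsilon2\right)\mathrm{OPT}+\tfrac\epsilon8\,w(A),\tag{1}$$
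where $x_+=\max\{x,0\}$. This gives the upper bound.

**Theorem 3.** *Let $d\ge2$ be fixed. There is a deterministic algorithm that, for every instance $(X,F,d,\alpha)$ with $\alpha\ge d$ and every $\epsilon\in(0,1]$, computes a cover with at most $k$ balls and cost at most $(1+\epsilon)\mathrm{OPT}$ in time $n^{O(\alpha^d(2^\alpha/\epsilon)^{d-1})}$.*

*Proof.* We may assume $k\le n$. Form $A_0$ by choosing, for each point, a cheapest ball of $\mathcal D$ that contains it, and keeping the largest ball at each center. Then $|A_0|\le n$ and $w(A_0)\le n\,\mathrm{OPT}$. Given $A_i$, try all $L$ shifts. For each, compute $Z$ and run the algorithm of Lemma 5 with the width and size bounds of (1). Let $A_{i+1}$ be the cheapest cover found.

By (1) and induction,
$$(|A_i|-k)_+\le n2^{-i}\qquad\text{and}\qquad w(A_i)\le(2+n2^{1-i})\,\mathrm{OPT}.$$
For $i=\lceil\log_2n\rceil+1$ we have $|A_i|\le k$ and $w(A_i)\le3\,\mathrm{OPT}$. One more round gives at most $k$ balls and cost at most $(1+7\epsilon/8)\mathrm{OPT}$. The slack in these bounds allows all ball costs to be evaluated with relative error $\epsilon/100$. □

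## 4 The Structure Lemmas

Call a set of sites *sparse* if any two of them, $(c,\sigma)$ and $(c',\sigma')$, satisfy
$$\mathrm{dist}(c,c')\ge\frac{\min\{\sigma,\sigma'\}}{2\alpha}.$$
The sites of $A$ are sparse by the definition of $g_a$. For other sets of balls, we regard a ball $(c,r)$ as its own site. The first lemma is the exchange argument from the proof of Lemma 5 in [5].

**Lemma 6.** *Every finite set of balls can be replaced by a sparse set of balls that covers at least the same points, with no increase in number or cost.*

*Proof.* Suppose that two balls with radii $r\le r'$ have centers at distance less than $r/(2\alpha)$. Delete the first, and give the second the radius $\max\{r',(1+\frac1{2\alpha})r\}$. The new ball contains both. Since $(1+\frac1{2\alpha})^\alpha<2$, the cost does not increase. Repeat as long as possible. □

Fix a sparse optimal cover $O$ with $|O|\le k$. Its radii are at most the diameter of $X$. Put
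$$e=(|A|-|O|)_+,\qquad w^*=w(O)+w(A).$$
The next lemma says that $A$ and $O$ correspond almost one-to-one, unless $A$ is too large or many pairs of $O$ can be merged cheaply.

**Lemma 7 (Merging Lemma).** *Let $\alpha\ge d$. There are a set $M$ of disjoint pairs of balls of $O$, and a set of disjoint "couples" $(o,a)\in O\times A$, with the following properties.*

*(i) Each pair of $M$ is contained in one "merged" ball, and the merged balls have total cost $O(2^\alpha w^*)$.*

*(ii) In each couple, $o$ belongs to no pair of $M$, the center $c_o$ lies in $a$, and $\max\{r_o,r_a\}\le\alpha g_a$.*

*(iii) Only $O(e+|M|)$ balls of $O$ and of $A$ are uncoupled.*

*Proof.* Map each $o\in O$ to a ball of $A$ that contains $c_o$. Let $t_a$ be the number of preimages of $a$. Call $a$ *empty*, *single*, or *crowded* according as $t_a=0$, $t_a=1$, or $t_a\ge2$. Let $u=\sum_a(t_a-1)_+$. There are $|A|-|O|+u\le e+u$ empty balls. There are at most $u$ crowded balls, with at most $2u$ preimages in total.

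*Crowded balls.* Let $a$ be crowded, and put $s=\lfloor(t_a/2)^{1/d}\rfloor$. If $s<2\sqrt d$, then $t_a=O(1)$. We form one pair $\{o,o'\}$ of preimages and merge it into $(c_a,\,r_a+\max\{r_o,r_{o'}\})$.

Otherwise, divide the bounding cube of $a$ into $s^d\le t_a/2$ equal cubes, each of diameter $\tau=2\sqrt d\,r_a/s$. Pair up preimages whose centers lie in the same cube. This gives between $t_a/4$ and $t_a/2$ pairs. Merge each pair $\{o,o'\}$ into $(c_o,\,\tau+\max\{r_o,r_{o'}\})$, at cost at most $2^\alpha(\tau^\alpha+w(o)+w(o'))$. Since $\alpha\ge d$ and $s\ge2\sqrt d$,
$$\tau^\alpha\le(2\sqrt d/s)^d\,r_a^\alpha=O(r_a^\alpha/t_a).$$

In both cases we get $\Omega(t_a)$ pairs. Their merged balls cost $O(2^\alpha)$ times the cost of $a$ and its preimages. Add these pairs to $M$, so that $u=O(|M|)$.

*Single balls.* Call a single ball $a$ with preimage $o$ *tight* if $\max\{r_o,r_a\}>\alpha g_a$. This requires $|A|\ge2$. Let $\nu(a)$ be another ball of $A$ whose center is nearest to $c_a$. If $\nu(a)=\nu(a')$ with $a\ne a'$, then $c_a$ and $c_{a'}$ subtend an angle of at least $60^\circ$ at the center of $\nu(a)$. Hence each ball has $O(1)$ preimages under $\nu$. In particular, only $O(e+u)$ tight balls $a$ have $\nu(a)$ empty or crowded.

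For the remaining tight balls, the edges $\{a,\nu(a)\}$ form a graph of bounded degree. A maximal matching in it has size at least a constant fraction of the number of these balls. Consider a matching edge $\{a,a'\}$, where $a$ is tight and $a'=\nu(a)$. Let $o,o'$ be the preimages, and let $R$ be the largest of the four radii. Since $g_a<R/\alpha$, the ball $(c_a,(2+1/\alpha)R)$ contains both $o$ and $o'$. It costs at most $F_{c_a}+2^{\alpha+1}R^\alpha$. Add $\{o,o'\}$ to $M$ with this merged ball.

The pairs of $M$ are disjoint, and each ball of $A$ or $O$ is charged for at most one crowded ball or matching edge. This proves (i). Couple each single ball that is neither tight nor matched with its preimage. Then (ii) holds, and the counts above give (iii). □

**Lemma 8 (Structure Lemma).** *Let $\alpha\ge d\ge2$ and $0<\epsilon\le1$, and let the constant $K$ be sufficiently large. For every cover $A\subseteq\mathcal D$ with distinct centers, some shift admits a split cover satisfying (1).*

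*Proof.* Let $\theta=3K_0/L$, where the constant $K_0$ is specified below and does not depend on $K$. We take $K$ large enough that $\theta\le1/4$. Put $t=\lfloor2\theta|M|\rfloor$. Remove from $O$ the $t$ pairs of $M$ with the cheapest merged balls. Apply Lemma 6 to these merged balls, and add the resulting set $G$. Then
$$|G|\le t\le|M|,\qquad w(G)=O(2^\alpha w^*/L).$$
So far nothing depends on the shift.

Now choose the shift at random. For each couple $(o,a)$ in which the site of $o$ or the site of $a$ is bad, replace $o$ by $(c_a,r_a+r_o)$. This ball contains $o$, and we give it the site of $a$. All other balls keep their own sites. The result is a family $\mathcal B$ of at most $|O|-t$ balls that covers $X$. Each ball is concentric with its site $(c,\sigma)$ and has radius at most $\sigma$, by Lemma 7(ii). The sites come from three sparse sets, those of $O$, $G$, and $A$, and each is used at most once.

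Let $\mu=\epsilon/(8\alpha)$. A cell of side $\ell$ is *swallowed* if it meets a ball of $\mathcal B$ with radius at least $\sqrt d\,\ell/\mu$. Fix one such ball for each swallowed cell. Assign each point of $X$ to the ball fixed for the largest swallowed cell that contains the point. If there is no such cell, assign the point to any ball containing it. A point assigned to $(c,r)$ lies within distance $(1+\mu)r\le2\sigma$ of $c$.

If the site of a ball is good, its assigned points form one piece. If the site is bad, we divide them along the cells of side $\ell(\sigma)$ into at most $2^d$ pieces. Discard empty pieces, and label the others with the ball enlarged by the factor $1+\mu$. This is our split cover.

*Width.* No piece crosses the root. Let $Q$ be a cell of side $\ell\le\Delta$, and consider a piece that crosses $Q$, with site $(c,\sigma)$. Then $\sigma>0$. Also $\ell(\sigma)>\ell$, since otherwise the piece would lie in one cell of side at most $\ell$. Consequently $\sigma>\ell/L$, and no other piece of the same ball meets $Q$. Moreover, $c$ is within $2\sigma$ of the boundary of $Q$.

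If $Q$ is contained in a swallowed cell, then all its points are assigned to one ball, so at most one piece crosses it. Otherwise, every ball that receives a point of $Q$ meets $Q$, and hence has radius less than $R=\sqrt d\,\ell/\mu$. We count the sites of the crossing pieces in this case.

Consider those with $\sigma\in[s,2s)$ that come from one sparse set. The open balls of radius $s/(4\alpha)$ around their centers are disjoint. They lie within $5s$ of the boundary of $Q$, in a region of volume $O(s(s+\ell)^{d-1})$. So there are $O(\alpha^d(1+\ell/s)^{d-1})$ such sites. Summing over $s=2^i\ell/L$ up to $8\alpha R$, and over the three sets, gives
$$O\big(\alpha^d(L^{d-1}+\log(\alpha/\epsilon))\big).\tag{2}$$

A site with $\sigma>8\alpha R$ must be the site of some $a\in A$ with $g_a>4R$, and its center is within $R$ of $Q$. Two such centers would be at distance at most $2R+\sqrt d\,\ell\le3R$, contrary to the definition of $g_a$. So there is at most one such site. Since $L\ge\Lambda\ge\alpha/\epsilon$, the width is $O(\alpha^dL^{d-1})$ for every shift.

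*Size.* Each couple $(o,a)$ contributes at most one to the size. If the site of $a$ is bad, it contributes the center $c_a\in Z$, and none of its pieces is counted. If the site of $a$ is good, its ball in $\mathcal B$ has a good site and forms at most one piece. The size is therefore at most $|O|-t+D$, where $D$ is $2^d$ times the number of bad sites among those of $G$ and of the uncoupled balls of $O$ and $A$.

By Lemmas 4 and 7(iii) and the bound $|G|\le|M|$, we have $\mathbb E[D]\le K_0(e+|M|)/L$ for a constant $K_0$ that does not depend on $\theta$. This is the constant used above. By Markov's inequality, $D\le\theta(e+|M|)$ with probability at least $2/3$. Suppose that this event occurs.

- If $e\ge|M|$, then $D\le2\theta e\le e/2$.
- If $e<|M|$, then $D\le2\theta|M|$. Since $D$ is an integer, $D\le t$.

In both cases the size is at most $|O|+e/2\le k+\frac12(|A|-k)_+$.

*Cost.* The replacement ball of a couple costs at most $2^\alpha(w(o)+w(a))$. Let $Y$ be $2^d$ times the total cost of the replacement balls and of the balls of $O$ with bad sites. Lemma 4 gives $\mathbb E[Y]=O(2^\alpha w^*/L)$. With probability at least $2/3$ we have $Y\le3\,\mathbb E[Y]$. Since $(1+\mu)^\alpha\le1+\epsilon/4$, the split cover then costs at most
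$$(1+\mu)^\alpha\big(w(O)+2^dw(G)+Y\big)\le\left(1+\frac\epsilon4\right)\mathrm{OPT}+O\!\left(\frac{2^\alpha}{L}\right)w^*.$$
For large $K$ the last term is at most $\frac\epsilon8(\mathrm{OPT}+w(A))$, which gives the cost bound in (1). The size and cost bounds hold together with probability at least $1/3$, and hence for some shift. □

## 5 Extensions and Open Problems

The same arguments describe what happens when a few extra clusters are allowed. Call a cover an *$(\epsilon,\eta)$-solution* if it has at most $(1+\eta)k$ balls and costs at most $(1+\epsilon)\mathrm{OPT}$.

**Theorem 4.** *(a) For fixed $d\ge2$, all $\alpha\ge1$, and $0<\eta\le\epsilon\le1$, an $(\epsilon,\eta)$-solution can be computed in time $n^{O(\alpha^d(\eta^{1-d}+\log\alpha))}$.*

*(b) Fix $d\ge3$ and rationals $\epsilon,s\in(0,1]$, and put $\eta=\epsilon2^{-s\alpha}$. Under Gap-ETH, no algorithm computes $(\epsilon,\eta)$-solutions for all integers $\alpha\ge1$ in time $2^{o(\eta^{1-d})}n^{O(1)}$, even if $F\equiv0$.*

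*Proof.* (a) Use the assignment and splitting steps of Lemma 8 with $Z=\emptyset$, $\mathcal B=O$, and an odd $L=\Theta(1/\eta)$. These steps do not need $\alpha\ge d$. The width is bounded by (2). By Lemma 4, splitting adds $O(k/L)$ pieces and $O(\mathrm{OPT}/L)$ cost in expectation. If the constant in $L$ is large enough, some shift therefore gives size at most $(1+\eta)k$ and cost at most $(1+\epsilon)\mathrm{OPT}$. Apply Lemma 5 to every shift.

(b) Given a formula, choose the least integer $\alpha\ge\alpha_0$ with $m\le\kappa'\eta^{1-d}$. Here $\kappa'\le\kappa$ is a constant small enough that $\eta k\le\delta m/2$ in Lemma 3. That lemma applies because $1/\eta\le\Lambda$. An $(\epsilon,\eta)$-solution thus distinguishes satisfiable from far formulas, while $\eta^{1-d}=O(m)$ for large $m$. □

So, for $d\ge3$ and under Gap-ETH, the exponent grows like $\eta^{1-d}$ as the allowance $\eta$ shrinks, up to factors polynomial in $\alpha$. The growth stops at $\eta=1/\Lambda$, where Theorem 3 needs no extra clusters at all.

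The main remaining question is the base in the plane, which under ETH lies between $\sqrt{2+\sqrt3}$ and 2. Our planar layout may have quadratically many crossing gadgets, so they cannot be enlarged as the junctions of Lemma 3 were. It would also be interesting to remove the factor $\alpha^d$ from Theorem 3, and to find the correct base when centers may be placed anywhere in $\mathbb R^d$.
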